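\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Beyond Dual Certificates: A Short Proof of Exact Recovery\\
for Reshuffled Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reshuffled tensor decomposition (Reshuffled-TD) splits a tensor into $N$
rearranged low-rank matrices by minimizing the sum of their nuclear norms.
Li et al.\ showed that the splitting is exact when the incoherence of the
components is below $1/(3N-2)$. We prove this theorem in half a page, using only
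the singular value decomposition. The proof compares the true decomposition
directly with a competitor, so it needs neither a dual certificate nor a separate
uniqueness argument. It works up to the larger threshold $1/(2N-2)$ and also gives
an error bound under noise. An independent example shows that this threshold
cannot be raised.
\end{abstract}

\section{Introduction}

Latent convex tensor decomposition (LCTD) writes a tensor as a sum of components,
each of which has low rank under its own unfolding~\cite{THK,TS}. Li et
al.~\cite{Li} extended the model from unfoldings to arbitrary rearrangements of
the entries, called reshufflings. Their main result~\cite[Theorem~2]{Li} is that
the resulting convex program returns all $N$ true components if an incoherence
parameter $\mu$ satisfies $\mu<1/(3N-2)$.

Guarantees of this kind are usually proved with a dual certificate, that is, one
tensor that is a subgradient of all $N$ norms at once. Finding it means solving a
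coupled linear system on $N$ tangent spaces and then estimating the solution. This
raises a question: \emph{Can exact recovery be read off from the incoherence
without solving for anything?}

We show that it can. Given a competing decomposition, we write down an explicit
subgradient for each component separately. It differs from a matrix that attains
the nuclear norm of that component's error by a tangent vector of spectral norm at
most two. Applying the definition of incoherence to this difference, and summing
over the components, proves the theorem whenever $\mu<1/(2N-2)$. The whole proof
is in Section~\ref{sec:exact}. Section~\ref{sec:tight} is a complement, not used
in the proof, which shows that the constant is the best possible.

\subsection{Related Works}

Incoherence between tangent spaces was introduced by Chandrasekaran et
al.~\cite{CSPW} to separate a sparse matrix from a low-rank one. Their proof has
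four parts: the tangent spaces are transverse; transversality and a strict
certificate imply uniqueness; a candidate certificate exists in the sum of the
tangent spaces; and its normal projections are small. Li et al.\ describe their
proof as an extension of these techniques to several reshuffled components. Our
comparison rests on that description, as we have not consulted their supplementary
material.

Closest to our statement is the work of Ong and Lustig~\cite{OL} on sums of
block-wise nuclear norms. They prove exact recovery, again by a certificate, when
certain weighted sums of pairwise coherences are below $1/2$. With equal weights
and equal coherences this reads $(N-1)\mu<1/2$, so the threshold obtained here
already appears in their model. Our contribution is the direct proof, which drops
the four parts listed above, together with the matching example.

The ingredients of the proof are classical. Arguing directly about the error is
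the null-space method, used for $\ell_1$ separation in~\cite{DH,DK} and for the
nuclear norm in~\cite{RXH,OH}. The form of our subgradient is due to
Watson~\cite{W}. Adapting a subgradient to the error is a standard step in
uniqueness lemmas~\cite{CR,CLMW}, where that subgradient is then compared with a
certificate. We compare it instead with the matrix from which it was built.

\section{Reshuffled Tensor Decomposition}

We write matrices in boldface and tensors in calligraphic letters. The entrywise
inner product is $\ip{\cdot}{\cdot}$. The Euclidean norm of a vector is
$\|\cdot\|$, and the spectral and nuclear norms of a matrix are $\|\cdot\|_2$ and
$\|\cdot\|_*$. Expanding $\m H=\sum_l\sigma_lu_lv_l^\top$ in its singular value
decomposition (SVD) gives
\begin{equation}\label{eq:dual}
|\ip{\m W}{\m H}|\le\|\m W\|_2\,\|\m H\|_* .
\end{equation}
The choice $\m W=\sum_lu_lv_l^\top$ has $\|\m W\|_2\le1$ and
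$\ip{\m W}{\m H}=\|\m H\|_*$.

\begin{Definition}[Reshuffling~\cite{Li}]
A reshuffling is a linear map
$R:\mathbb R^{m\times n}\to\mathbb R^{I_1\times\cdots\times I_K}$ that moves the
entries of a matrix according to a fixed bijection between the two index sets.
Its adjoint $R^\star$ is therefore its inverse.
\end{Definition}

Given a tensor $\mathcal X$ and reshufflings $R_1,\dots,R_N$, with $R_i$ defined
on $\mathbb R^{m_i\times n_i}$, Reshuffled-TD is the convex program
\begin{equation}\label{eq:TD}
\min_{\m A_1,\dots,\m A_N}\ \sum_{i=1}^N\|\m A_i\|_*
\qquad\text{subject to}\qquad \sum_{i=1}^NR_i(\m A_i)=\mathcal X .
\end{equation}
LCTD is the case in which the $R_i$ are the usual foldings. As in~\cite{Li}, exact
recovery is a statement about the minimizers of~\eqref{eq:TD}, and the convergence
of a numerical solver is a separate matter. We take $N\ge2$, since for $N=1$ there
is only one feasible point.

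\section{Exact Recovery without a Dual Certificate}\label{sec:exact}

We first recall the problem and the incoherence measure of~\cite{Li}.

\begin{Problem}[Exact Recovery]
Let $\mathcal X=\sum_iR_i(\m A_i^*)$. When is $(\m A_1^*,\dots,\m A_N^*)$ the only
minimizer of~\eqref{eq:TD}?
\end{Problem}

\begin{Definition}[Tangent Space and Incoherence]\label{def:mu}
For a matrix with compact SVD $\m A=\m U\m\Lambda\m V^\top$, let $T(\m A)$ be the
space of all matrices $\m U\bar{\m V}^\top+\bar{\m U}\m V^\top$, where
$\bar{\m U}$ and $\bar{\m V}$ are arbitrary. Set
\[
\mu_i(\m A)=\max_{j\ne i}\ \max\bigl\{\|R_j^\star R_i(\m D)\|_2\ :\
\m D\in T(\m A),\ \|\m D\|_2\le1\bigr\}.
\]
\end{Definition}

The tangent space $\mathbb T_i(\m A)$ of~\cite{Li} is $R_i(T(\m A))$, so $\mu_i$
is exactly their reshuffled-low-rank incoherence. We allow $\m A=0$, in which case
$\m U$ and $\m V$ are empty and $T(\m A)=\{0\}$.

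\begin{Theorem}[Exact-Recovery Condition]\label{thm:main}
Let $\mathcal X=\sum_iR_i(\m A_i^*)$ and $\mu=\max_i\mu_i(\m A_i^*)$. Every
feasible point of~\eqref{eq:TD} satisfies
\begin{equation}\label{eq:growth}
\sum_{i=1}^N\|\m A_i\|_*-\sum_{i=1}^N\|\m A_i^*\|_*
\ \ge\ \bigl(1-(2N-2)\mu\bigr)\sum_{i=1}^N\|\m A_i-\m A_i^*\|_* .
\end{equation}
Hence $(\m A_1^*,\dots,\m A_N^*)$ is the unique minimizer if $\mu<1/(2N-2)$, and in
particular if $\mu<1/(3N-2)$.
\end{Theorem}

\begin{proof}
Put $\m H_j=\m A_j-\m A_j^*$ and fix $i$. By feasibility,
$\m H_i=-\sum_{j\ne i}R_i^\star R_j(\m H_j)$. Choose $\m W$ with $\|\m W\|_2\le1$
and $\ip{\m W}{\m H_i}=\|\m H_i\|_*$. With the compact SVD
$\m A_i^*=\m U\m\Lambda\m V^\top$, define
\[
\m P=\m I-\m U\m U^\top,\qquad \m Q=\m I-\m V\m V^\top,\qquad
\m G=\m U\m V^\top+\m P\m W\m Q .
\]
Since $\m P\m U=0$, we have $\ip{\m G}{\m A_i^*}=\|\m A_i^*\|_*$ and
$\|\m Gx\|^2\le\|\m V^\top x\|^2+\|\m Qx\|^2=\|x\|^2$ for all $x$. Thus
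$\|\m G\|_2\le1$, and the difference
\[
\m D=\m W-\m G=\m U(\m W^\top\m U-\m V)^\top+(\m P\m W\m V)\m V^\top
\]
lies in $T(\m A_i^*)$ and has $\|\m D\|_2\le2$. By Definition~\ref{def:mu},
$\|R_j^\star R_i(\m D)\|_2\le2\mu$ for every $j\ne i$. Using~\eqref{eq:dual} for
both inequalities, we obtain
\begin{equation}\label{eq:chain}
\begin{split}
\|\m A_i\|_*-\|\m A_i^*\|_*
\ \ge\ \ip{\m G}{\m H_i}
&=\|\m H_i\|_*-\ip{\m D}{\m H_i}\\
&=\|\m H_i\|_*+\sum_{j\ne i}\ip{R_j^\star R_i(\m D)}{\m H_j}
\ \ge\ \|\m H_i\|_*-2\mu\sum_{j\ne i}\|\m H_j\|_* .
\end{split}
\end{equation}
Summing over $i$ gives~\eqref{eq:growth}. If $(2N-2)\mu<1$, the right side
of~\eqref{eq:growth} is positive unless $\m A_i=\m A_i^*$ for all~$i$.
\end{proof}

This completes the proof of~\cite[Theorem~2]{Li}, for all ranks, shapes and numbers
of components. The same computation controls the error when the observation is
noisy, a case that~\cite{Li} studies by experiment.

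\begin{Corollary}[Noise Robustness]
Suppose that $\mu<1/(2N-2)$. Let $(\hat{\m A}_i)$ minimize~\eqref{eq:TD} for
$\mathcal X=\sum_iR_i(\m A_i^*)+\mathcal Z$, and put
$\delta=\max_i\|R_i^\star(\mathcal Z)\|_*$. Then
\[
\sum_{i=1}^N\|\hat{\m A}_i-\m A_i^*\|_*\le\frac{(2N+1)\,\delta}{1-(2N-2)\mu}.
\]
\end{Corollary}

\begin{proof}
Take $\m A_i=\hat{\m A}_i$. The second line of~\eqref{eq:chain} gains the term
$-\ip{\m D}{R_i^\star(\mathcal Z)}\ge-2\delta$, so~\eqref{eq:growth} holds with
$2N\delta$ subtracted from its right side. Its left side is at most $\delta$,
because adding $R_1^\star(\mathcal Z)$ to $\m A_1^*$ makes the true components
feasible.
\end{proof}

\section{Tightness of the Exact-Recovery Condition}\label{sec:tight}

We now show that the short proof loses nothing in the constant.

\begin{Proposition}\label{prop:tight}
For every $N\ge2$ and $\varepsilon>0$, there are reshufflings $R_i$ and rank-two
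matrices $\m A_i^*$ with $\mu\le1/(2N-2)+\varepsilon$ such that $(\m A_i^*)$ is not
the unique minimizer of~\eqref{eq:TD} for $\mathcal X=\sum_iR_i(\m A_i^*)$.
\end{Proposition}

Put $d=2N-2$. The idea is to cut constant blocks into $d$ nearly equal pieces and
to cancel each piece against one from another component. A mixing permutation
makes the non-constant tangent directions negligible.

\subsection{A Mixing Permutation}

Let $p$ be a large prime. We use a theorem of Bourgain and
Chang~\cite[Theorem~1.1]{BC}, stated here in dual form with unnormalized Euclidean
norms: there is an absolute constant $C$ such that, for all
$f,g,h:\mathbb F_p\to\mathbb R$ with $\sum_sh(s)=0$,
\begin{equation}\label{eq:BC}
\Bigl|\sum_{s,t\in\mathbb F_p}f(s)\,g(s+t)\,h(s+t^2)\Bigr|
\le Cp^{2/5}\,\|f\|\,\|g\|\,\|h\| .
\end{equation}

Index the cells of a $p\times p$ matrix by $w=(r,c)\in\mathbb F_p^2$, and write
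$z=z(w)=r+c$. The map
\[
\pi(r,c)=(c+z^2,\ r-z^2)
\]
preserves $z$ and is an involution. Split $\mathbb F_p=\{0,\dots,p-1\}$ into $d$
intervals $Z_k$ of length at most $\lceil p/d\rceil$. Let $\Pi_k(\m M)$ be the
matrix whose entry at $w$ is $\m M_{\pi(w)}$ if $z(w)\in Z_k$, and zero otherwise.
Let $\m J$ be the $p\times p$ all-ones matrix.

\begin{Lemma}\label{lem:mix}
If $\m M_{rc}=\alpha+x(r)+y(c)$ and $\|\m M\|_2\le1$, then
$\|\Pi_k(\m M)\|_2\le1/d+O(p^{-1/10}\log p)$, with an absolute implied constant.
\end{Lemma}

\begin{proof}
We may assume that $x$ and $y$ have sum zero. Multiplying $\m M$ on each side by
one of the projections $\m J/p$ and $\m I-\m J/p$ isolates each of its three terms.
Hence $|\alpha|\le1/p$ and $\|x\|,\|y\|\le p^{-1/2}$. The matrix $\Pi_k(\m J)$ is
a sum of $|Z_k|$ permutation matrices, so the constant term contributes at most
$1/d+1/p$.

The matrices with entries $x(c+z^2)$ and $y(r-z^2)$ have spectral norm at most
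$Cp^{-1/10}$. To see this, apply~\eqref{eq:BC} to their bilinear forms. For the
first, take $(s,t)=(c,-z)$, so that $r=-(s+t)$ and $c+z^2=s+t^2$. For the second,
take $(s,t)=(-r,z)$, so that $c=s+t$ and $r-z^2=-(s+t^2)$.

It remains to restrict these two matrices to $z\in Z_k$. Expand the indicator of
the interval as $\sum_\xi\gamma_\xi\,\omega^{\xi r}\omega^{\xi c}$, where $\omega$
is a primitive $p$th root of unity. Summing geometric series gives
$\sum_\xi|\gamma_\xi|=O(\log p)$. Multiplying rows and columns by unimodular
numbers preserves the spectral norm, so the restriction costs a factor
$O(\log p)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}

\textbf{The components.} Let $L=N(16p^2+8p)$, choose an integer $q$ with
$4p+Lq\le q^2$, and put $n=q^2$. On $N$ separate $n\times n$ grids, define
\[
\m A_i^*=\diag(\m J,-\m J,0,0,0),\qquad \m B_i=\diag(0,0,-\m J,\m J,0).
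\]
The first four diagonal blocks of grid $i$ have size $p\times p$. We label them
$(i,0,+)$, $(i,0,-)$, $(i,1,+)$, $(i,1,-)$, so that $\m A_i^*-\m B_i$ equals
$\pm\m J$ on block $(i,a,\pm)$.

\medskip\noindent
\textbf{The reshufflings.} Index the $d$ intervals by
$k\in(\mathbb Z_N\setminus\{0\})\times\mathbb Z_2$. For $i\ne j$ and
$a,b\in\mathbb Z_2$, glue cell $w$ of block $(i,a,+)$ to cell $\pi(w)$ of block
$(j,b,-)$ whenever $z(w)\in Z_{(j-i,\,a+b)}$. Every cell of a labeled block is then
glued to exactly one cell, which has the opposite sign and lies in another grid.

Call a cell \emph{marked} if it lies in the first $4p$ rows or the first $4p$
columns of its grid. Let $S$ be the set of all marked cells, with glued cells
identified. Partition $S$ into groups as follows. Each element coming from a
top-left $4p\times4p$ corner is a group by itself. Each of the first $4p$ rows or
columns of a grid, with its corner cells removed, is also a group. There are at
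most $L$ groups, each with at most $q^2$ elements.

For each $j$, embed $S$ in grid $j$. Leave the marked cells of grid $j$ in place,
and put every remaining group in its own $q\times q$ diagonal block of the unmarked
region. These blocks fit because $4p+Lq\le n$. Regard $S$ as a fixed subset of the
index set of a $q\times q\times q\times q$ tensor, and extend the embedding to a
bijection from that index set onto grid $j$. This defines $R_j$.

Glued cells cancel, so $\sum_iR_i(\m A_i^*-\m B_i)=0$. Moreover
$\|\m B_i\|_*=\|\m A_i^*\|_*=2p$. Thus $(\m B_i)$ is a different feasible point
with the same objective value.

\medskip\noindent
\textbf{The incoherence.} Let $\m D\in T(\m A_i^*)$ with $\|\m D\|_2\le1$, and let
$\m E=\diag(\m J,\m J,0,0,0)/p$, the projection onto the row and column space of
$\m A_i^*$. Then
\begin{equation}\label{eq:split}
\m D=\m E\m D+(\m I-\m E)\m D\m E .
\end{equation}
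The first term is supported on the first $2p$ rows, each of which has norm at most
$p^{-1/2}$. The second term has the same property for columns. So $\m D$ is
supported on marked cells, and $R_i(\m D)$ has Euclidean norm at most $2p^{-1/2}$
on every group.

For $j\ne i$, it follows that $R_j^\star R_i(\m D)$ is block diagonal, and that its
$q\times q$ blocks have spectral norm at most $2p^{-1/2}$. Its other blocks are the
four labeled ones. Block $(j,b,\pm)$ receives entries only from blocks $(i,0,\mp)$
and $(i,1,\mp)$ of $\m D$, and the latter is zero. It therefore equals
$\Pi_k(\m M)$ for a single $k$, where $\m M$ is block $(i,0,\mp)$ of $\m D$. We
have $\|\m M\|_2\le1$, and by~\eqref{eq:split} $\m M$ is a matrix with equal rows
plus a matrix with equal columns. Lemma~\ref{lem:mix} now gives
\[
\mu\le\max\bigl\{2p^{-1/2},\ 1/d+O(p^{-1/10}\log p)\bigr\},
\]
which is at most $1/d+\varepsilon$ when $p$ is large.\qed

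\section{Conclusion}

Exact recovery for Reshuffled-TD follows from one explicit subgradient per
component and one summation. The argument reaches the threshold $1/(2N-2)$, which
cannot be replaced by any larger number, and it bounds the error under noise. Our
examples approach the threshold only in the limit, so they do not decide what
happens when $\mu$ equals $1/(2N-2)$ exactly.

\end{document}
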